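# Density of the $\varepsilon$-Strictly Efficient Subdifferential of a Convex Set-valued Map and Its Application

Claude

*Autonomous unpublished manuscript*

**Abstract** Every $\varepsilon$-strictly efficient subgradient is an $\varepsilon$-Pareto subgradient. We ask how much is lost by keeping only the strict ones. Let $F$ be a set-valued map from a Fréchet space to a Hausdorff locally convex space ordered by a closed cone $C$ with a base. Suppose that its epigraph is closed and convex, and that some scalarization of $F$ by a functional uniformly positive on the base has a continuous affine minorant. First, we prove that the $\varepsilon$-strictly efficient subdifferential at $(\bar x,\bar y)$ is dense in the $\varepsilon$-Pareto subdifferential whenever $\bar y-\varepsilon\notin F(\bar x)+C$. For a single-valued map this condition just says $\varepsilon\ne0$. No compactness, bounded base or interior point of $C$ is needed. Next, in Banach spaces and under the same hypotheses, we compute the closure of this subdifferential and the distance to it, and prove a Lipschitz estimate for it. For $\varepsilon=0$, density can fail at a residual set of points, and we characterize the cones in Banach spaces for which it holds whenever a strict subgradient exists. Lastly, we derive a multiplier rule under Robinson's constraint qualification.

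**Key words** set-valued map; $\varepsilon$-strict efficiency; subdifferential; density theorem; Lagrange multiplier

**2020 MR Subject Classification** 90C29; 49J53; 90C48

## 1 Introduction

Each notion of efficiency gives rise to a subdifferential, an idea that goes back to Tanino and Sawaragi[1]. Taa[2] developed the $\varepsilon$-weak subdifferential of a set-valued map. Starting from the $\varepsilon$-strictly efficient points of Li, Xu and Zhu[3], Zhou, Yang and Peng[4] and Yu[5] studied $\varepsilon$-strict subdifferentials, including their existence, scalarization and sum rules. For vector-valued maps, El Maghri[6] and Gutiérrez, Huerga, Jiménez and Novo[7] obtained calculus rules for related objects. Strict subgradients are convenient because they have strictly positive multipliers. When the ordering cone has empty interior, a Pareto subgradient may have no nonzero multiplier at all.

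For efficient *points*, the restriction to proper efficiency is justified by density theorems, such as those of Arrow, Barankin and Blackwell[8] and Borwein and Zhuang[9]. These theorems rest on compactness assumptions. For general cones, Zheng and Ng[10,11] proved approximate Fermat and Lagrange rules for closed, possibly nonconvex, multifunctions. Those rules hold at points near the solution, and their versions at the solution itself use further assumptions of compactness type. To our knowledge, the following question has not been considered.

*Is every $\varepsilon$-Pareto subgradient a limit of $\varepsilon$-strictly efficient subgradients, at the same point and with the same $\varepsilon$?*

For continuous cone-convex maps between Banach spaces, our answer is yes for every $\varepsilon\neq0$ and every closed cone with a base. For $\varepsilon=0$ it is no, even in Hilbert space. The positive answer extends to closed convex set-valued maps with locally convex range space, under the hypotheses in the abstract. In Banach spaces it comes with an exact distance formula. This gives a vector counterpart of the Lipschitz continuity of the scalar $\varepsilon$-subdifferential (Hiriart-Urruty[12]).

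Our use of convex processes and rank-one perturbations follows the work of Lewis[13] and of Dontchev, Lewis and Rockafellar[14] on the distance to ill-posedness. The obstruction at $\varepsilon=0$ is the gap between the regularity of a convex multifunction and that of its derivative, a subject studied by Ioffe and Sekiguchi[15]. The main point here is that a nonzero $\varepsilon$ removes this obstruction.

Section 2 collects definitions and lemmas. Section 3 proves the density theorem, the distance formula and the Lipschitz estimate, and then treats the limit $\varepsilon\to0$ and the case $\varepsilon=0$. Section 4 gives the application to constrained optimization.

## 2 Preliminaries

All spaces are real. Let $X$ be a Fréchet space and $Y$ a Hausdorff locally convex space. The space $L(X,Y)$ of continuous linear operators carries the topology of uniform convergence on bounded sets. For Banach spaces this is the operator norm topology. In that case $U_X,U_Y$ denote the closed unit balls, and $\|(x,y)\|=\|x\|+\|y\|$. We write $x^*\otimes v$ for the operator $h\mapsto x^*(h)v$. For $E\subset X\times Y$ and $N\subset X$, put
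$$E(N)=\{y:(h,y)\in E\text{ for some }h\in N\}.$$

Let $C\ne\{0\}$ be a closed convex cone in $Y$ with a base $B$. Thus $B$ is convex, $0\notin\operatorname{cl}B$, and $C=\operatorname{cone}B=\{\lambda b:\lambda\ge0,\ b\in B\}$. Let $C^*$ be the positive dual cone, and put
$$B^{st}=\{y^*\in Y^*:\inf y^*(B)>0\}.$$
This set is nonempty, its elements are positive on $C\setminus\{0\}$, and $B^{st}+C^*\subset B^{st}$.

For $F:X\to2^Y$, let $\operatorname{epi}F=\{(x,y):y\in F(x)+C\}$. We always take $\bar y\in F(\bar x)$ and $\varepsilon\in C$.

**Definition 2.1** For $T\in L(X,Y)$, set
$$M_T=\bigcup_{x\in X}\big(F(x)-\bar y+\varepsilon-T(x-\bar x)\big).$$
Following [5], $T$ is an *$\varepsilon$-strictly efficient subgradient* of $F$ at $(\bar x,\bar y)$ if
$$\operatorname{cl}\operatorname{cone}M_T\cap(U-B)=\emptyset$$
for some neighborhood $U$ of $0$. It is an *$\varepsilon$-Pareto subgradient* if $M_T\cap(-C)\subset\{0\}$.

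The two sets of subgradients are denoted by $\partial^B_\varepsilon F(\bar x,\bar y)$ and $\partial^P_\varepsilon F(\bar x,\bar y)$. We write $\partial^B_\varepsilon$ and $\partial^P_\varepsilon$ when the map and point are clear, and omit $\bar y$ for single-valued maps.

**Definition 2.2** $F$ is *closed $C$-convex* if $\operatorname{epi}F$ is closed and convex. It is *$B$-minorized* if there are $\varphi\in B^{st}$ and $\ell\in X^*$ such that $\varphi(y)-\ell(x)$ is bounded below on $\operatorname{epi}F$.

Every continuous $C$-convex map $f:X\to Y$ has both properties, since a continuous convex function has a continuous affine minorant.

The following sets are used throughout:
$$E_T=\{(x-\bar x,\ y-\bar y+\varepsilon-T(x-\bar x)):(x,y)\in\operatorname{epi}F\},\qquad R_T=E_T(X)=M_T+C.$$
If $F$ is closed $C$-convex, then $E_T$ is closed and convex. Moreover,
$$\{0\}\times(\varepsilon+C)\subset E_T,\qquad R_{T+S}=\{y-Sh:(h,y)\in E_T\}.\tag{1}$$
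Since $C$ is pointed, $T\in\partial^P_\varepsilon$ if and only if $R_T\cap(-C)\subset\{0\}$. In that case $0\notin\operatorname{int}R_T$. Finally, $(0,0)\notin E_T$ if and only if
$$\bar y-\varepsilon\notin F(\bar x)+C.\tag{2}$$

**Remark 2.1** For a single-valued map, (2) means $\varepsilon\ne0$. In general, if (2) fails and $\partial^P_\varepsilon\neq\emptyset$, then $\bar y-\varepsilon\in F(\bar x)$. Both subdifferentials then coincide with the corresponding $0$-subdifferentials at $(\bar x,\bar y-\varepsilon)$. So our question splits into the case (2) and the case $\varepsilon=0$.

**Lemma 2.1**[5, Theorem 3.2] Let $\operatorname{epi}F$ be convex. Then $T\in\partial^B_\varepsilon$ if and only if some $y^*\in B^{st}$ is nonnegative on $R_T$.

**Proof** We recall the argument. If $T\in\partial^B_\varepsilon$, take $U$ open and convex in Definition 2.1. The set $\Gamma=\bigcup_{\lambda>0}\lambda(B-U)$ is open and convex, and $\Gamma+C\subset\Gamma$. Hence the convex set $R_T$ misses $-\Gamma$. A separating functional $y^*\ne0$ is nonnegative on $R_T$ and on $\Gamma$, so $\inf y^*(B)\ge\sup y^*(U)>0$. For the converse, take $U=\{y:y^*(y)<\inf y^*(B)\}$. □

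We call such a $y^*$ a *multiplier* of $T$. The lemma shows that $\partial^B_\varepsilon\subset\partial^P_\varepsilon$, and that $F$ must be $B$-minorized if $\partial^B_\varepsilon\ne\emptyset$.

**Lemma 2.2**[16,17] (Robinson–Ursescu) Let $X,Y$ be Banach spaces and $E\subset X\times Y$ a closed convex set. If $0\in\operatorname{int}E(X)$ and $(h_0,0)\in E$, then $E(h_0+U_X)$ is a neighborhood of $0$.

The next lemma is the classical iteration step of the open mapping theorem (cf. [17]). We include a proof because $Y$ need not be metrizable.

**Lemma 2.3** Let $H\subset X\times Y$ be a closed convex cone. Suppose that $\operatorname{cl}H(V)$ is a neighborhood of $0$ for every neighborhood $V$ of $0$ in $X$. Then $\operatorname{cl}H(N)\subset H(N+V)$ for every such $V$ and every $N\subset X$.

**Proof** Choose a decreasing base $(V_n)_{n\ge1}$ of closed absolutely convex neighborhoods of $0$ with $V_1\subset V$. Put $N_0=N$ and $N_n=2^{-n}V_n$. Let $y\in\operatorname{cl}H(N)$. Since each $\operatorname{cl}H(N_{n+1})$ is a neighborhood of $0$, we can successively choose $(h_n,y_n)\in H$ with
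$$h_n\in N_n,\qquad y-y_0-\dots-y_n\in\operatorname{cl}H(N_{n+1}).$$
The series $\sum h_n$ converges to some $h\in N+V$. For each $n$ and each neighborhood $W$ of $0$ in $Y$, there is $(k,z)\in H$ with $k\in N_{n+1}$ and $y_0+\dots+y_n+z\in y+W$. The points $(h_0+\dots+h_n+k,\ y_0+\dots+y_n+z)$ lie in $H$ and approximate $(h,y)$. Thus $(h,y)\in H$. □

The last lemma is a form of the standard description of the closure of a generated cone (cf. [18, Theorem 9.6]).

**Lemma 2.4** Let $E$ be a closed convex subset of a locally convex space, with $0\notin E$. If $a\in E$ and $z\in\operatorname{cl}\operatorname{cone}E$, then $a+z\in\lambda E$ for some $\lambda\ge1$.

**Proof** Write $z=\lim\mu_i a_i$ for a net with $\mu_i\ge0$ and $a_i\in E$. Some continuous linear functional is at least $1$ on $E$, so $(\mu_i)$ is eventually bounded. Passing to a subnet, assume $\mu_i\to\mu$. The points $(a+\mu_ia_i)/(1+\mu_i)$ of $E$ converge to $(a+z)/(1+\mu)$. □

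## 3 Density of $\varepsilon$-subdifferentials of set-valued maps

In this section, $F$ is closed $C$-convex. We begin with a way of producing strict subgradients.

**Lemma 3.1** Suppose $\partial^B_\varepsilon\ne\emptyset$. Let $T\in L(X,Y)$, $x^*\in X^*$, $y^*\in Y^*$ and $v\in Y$ satisfy $y^*(v)=1$ and
$$y^*(y)\ge x^*(h),\quad\forall(h,y)\in E_T.$$
Then $T+x^*\otimes v\in\operatorname{cl}\partial^B_\varepsilon$.

**Proof** By (1), $y^*\in C^*$. Take $T_0\in\partial^B_\varepsilon$ with multiplier $\varphi$, and put $\ell=\varphi\circ(T_0-T)$. Then
$$\varphi(y)\ge\ell(h),\quad\forall(h,y)\in E_T.\tag{3}$$
For small $t>0$, let
$$y_t^*=y^*+t\varphi\in B^{st},\qquad S_t=\frac{(x^*+t\ell)\otimes v}{y_t^*(v)}.$$
We have $y_t^*(y-S_th)\ge0$ on $E_T$. By (1) and Lemma 2.1, $T+S_t\in\partial^B_\varepsilon$. As $t\to0$, $S_t\to x^*\otimes v$. □

Our first main result is the density theorem.

**Theorem 3.1** Let $X$ be a Fréchet space and $Y$ a Hausdorff locally convex space. Let $F$ be closed $C$-convex and $B$-minorized, and suppose $\bar y-\varepsilon\notin F(\bar x)+C$. Then
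$$\emptyset\ne\partial^B_\varepsilon F(\bar x,\bar y)\subset\partial^P_\varepsilon F(\bar x,\bar y)\subset\operatorname{cl}\partial^B_\varepsilon F(\bar x,\bar y).$$

**Proof** **Step 1** We show that $\partial^B_\varepsilon\ne\emptyset$. Since $(0,0)\notin E_0$, there is a pair $(x^*,y^*)$ with $y^*(y)-x^*(h)\ge1$ on $E_0$. By (1), $y^*\in C^*$. Since $F$ is $B$-minorized, there are $\varphi\in B^{st}$, $\ell\in X^*$ and $\beta>0$ with $\varphi(y)-\ell(h)\ge-\beta$ on $E_0$. Put $\psi=\varphi+\beta y^*\in B^{st}$ and choose $v$ with $\psi(v)=1$. Then $(\ell+\beta x^*)\otimes v$ belongs to $\partial^B_\varepsilon$, with multiplier $\psi$.

Now fix $T\notin\operatorname{cl}\partial^B_\varepsilon$. We must prove that $T\notin\partial^P_\varepsilon$. There are a bounded absolutely convex set $Q\subset X$ and an absolutely convex neighborhood $W$ of $0$ in $Y$ such that
$$S(Q)\subset W\ \Longrightarrow\ T+S\notin\operatorname{cl}\partial^B_\varepsilon.\tag{4}$$
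Let $H=\operatorname{cl}\operatorname{cone}E_T$.

**Step 2** We claim that
$$\{0\}\times W\subset\operatorname{cl}\big(H+Q\times\{0\}\big).\tag{5}$$
Otherwise, strictly separate some $(0,w)$, $w\in W$, from the right-hand side. Because $H$ is a cone, this gives $(x^*,y^*)$ with
$$y^*(y)\ge x^*(h)\ \text{ on }H,\qquad y^*(w)<-\sup_Q|x^*|.$$
Normalize so that $y^*(-w)=1$. The operator $S=x^*\otimes(-w)$ maps $Q$ into $W$. By Lemma 3.1, $T+S\in\operatorname{cl}\partial^B_\varepsilon$, which contradicts (4).

**Step 3** Let $V$ be an absolutely convex neighborhood of $0$ in $X$. By (5), $W\subset\operatorname{cl}H(Q+V)$. Since $Q+V$ lies in a multiple of $V$, the set $\operatorname{cl}H(V)$ is a neighborhood of $0$. Lemma 2.3 now gives $W\subset H(Q+V+V)$. As $V$ is arbitrary,
$$W\subset H(Q+V)\quad\text{for every neighborhood }V\text{ of }0.\tag{6}$$
In particular, $H(X)=Y$.

**Step 4** We have $(0,\varepsilon)\in E_T$ and $(0,0)\notin E_T$. By Lemma 2.4,
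$$(h,w-\varepsilon)\in H\ \Longrightarrow\ (h,w)\in\lambda E_T\ \text{ for some }\lambda\ge1.\tag{7}$$
Take $w\in(-C)\setminus\{0\}$. Since $H(X)=Y$, (7) shows that $w/\lambda\in R_T$ for some $\lambda\geq 1$. Hence $T\notin\partial^P_\varepsilon$. □

**Example 3.1** The theorem covers Pareto subgradients that have no multiplier of any kind. Let $X=Y=\ell_2$, $C=\ell_2^+$, $f=0$, $\varepsilon\neq0$, and
$$Tx=(x_1,\ x_2-x_1,\ x_3-x_2,\dots).$$
If $Tx\ge0$, then $0\le x_1\le x_2\le\cdots$, so $x=0$. Hence $T\in\partial^P_\varepsilon f(0)$. But $T^*$ is injective, so $T$ has dense range and $R_T$ is dense in $Y$. No nonzero functional is even bounded below on $R_T$.

**Remark 3.1** Neither completeness of $X$ nor closedness of the epigraph can be dropped. Let $X_0$ be any incomplete normed space and $Y$ its completion. Take $e\in Y\setminus X_0$, $B=\{e\}$ and $\varepsilon=e$, and let $f:X_0\to Y$ be the inclusion. Then $0\in\partial^P_\varepsilon f(0)$. If $S\in\partial^B_\varepsilon f(0)$ has multiplier $y^*$, then $y^*\circ S=y^*$ on $X_0$, so $\|S\|\ge1$. The same argument applies with $X=Y$ if $f$ is given empty values outside $X_0$.

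In Banach spaces we can say exactly how far an operator is from the strict subdifferential. With the conventions $\sup\emptyset=0$ and $t/0=+\infty$, put
$$\sigma(T)=\inf_{\|v\|=1}\ \sup\Big\{\frac t{\|h\|}:\ t>0,\ h\in X,\ \bar y-\varepsilon+Th+tv\in F(\bar x+h)+C\Big\}.$$
The last condition says that $(h,tv)\in E_T$.

**Theorem 3.2** Let $X,Y$ be Banach spaces. Under the hypotheses of Theorem 3.1,
$$\operatorname{dist}(T,\partial^B_\varepsilon)=\operatorname{dist}(T,\partial^P_\varepsilon)=\sigma(T),\quad\forall T\in L(X,Y),\tag{8}$$
and
$$\operatorname{cl}\partial^B_\varepsilon=\operatorname{cl}\partial^P_\varepsilon=\{T:0\notin\operatorname{int}R_T\}.\tag{9}$$
In particular, the closure is the same for all bases $B$ for which $F$ is $B$-minorized.

**Proof** The first equalities in (8) and (9) follow from Theorem 3.1.

We first note that if $\|y^*\|=1$ and $\delta\geq0$, then
$$y^*(y)\ge-\delta\|h\|\ \text{ on }E_T\ \Longrightarrow\ \sigma(T)\le\delta.\tag{10}$$
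Indeed, $(h,tv)\in E_T$ gives $-t\,y^*(v)\le\delta\|h\|$, and $v$ can be chosen with $y^*(v)$ arbitrarily close to $-1$. If $T+S\in\partial^B_\varepsilon$, a normalized multiplier satisfies the hypothesis of (10) with $\delta=\|S\|$. Thus $\sigma(T)\le\operatorname{dist}(T,\partial^B_\varepsilon)$.

Conversely, let $0<s<\operatorname{dist}(T,\partial^B_\varepsilon)$. Then (4) holds with $Q=U_X$ and $W=sU_Y$. Fix a unit vector $v$ and $\eta,\tau>0$. By (6), there is $h$ with
$$(h,\tau v-\varepsilon)\in H,\qquad\|h\|\le(1+\eta)(\tau+\|\varepsilon\|)/s.$$
By (7), a positive multiple of $(h,\tau v)$ lies in $E_T$. Letting $\tau\to\infty$ and $\eta\to0$, we see that the supremum corresponding to $v$ is at least $s$. This proves (8).

Next put $d=\operatorname{dist}((\bar x,\bar y-\varepsilon),\operatorname{epi}F)>0$. We claim that
$$0<s<\sigma(T)\ \Longrightarrow\ \frac{ds}{1+\|T\|+s}\,U_Y\subset R_T.\tag{11}$$
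For each unit vector $v$, choose $(h,tv)\in E_T$ with $t>s\|h\|$. Then
$$d\le\|h\|+\|Th+tv\|\le t\,(1+\|T\|+s)/s.$$
Applying this to $v$ and $-v$ and using the convexity of $R_T$ gives (11).

By (8) and (11), $T\notin\operatorname{cl}\partial^B_\varepsilon$ implies $0\in\operatorname{int}R_T$. Conversely, if $0\in\operatorname{int}R_T$, Lemma 2.2 gives $r,\rho>0$ with $rU_Y\subset E_T(\rho U_X)$. Then $\sigma(T)\ge r/\rho>0$. This proves (9). □

The distance formula yields Lipschitz dependence on the point and on $\varepsilon$, uniformly on bounded sets of operators. The vector $\varepsilon$ is not required to be interior to $C$.

**Theorem 3.3** Let $X,Y$ be Banach spaces, and let $F$ be closed $C$-convex and $B$-minorized. Let $\bar y\in F(\bar x)$, $y'\in F(x')$ and $\varepsilon,\varepsilon'\in C$. Put
$$p=(\bar x,\bar y-\varepsilon),\qquad p'=(x',y'-\varepsilon'),$$
and suppose $d=\operatorname{dist}(p',\operatorname{epi}F)>0$. If $T\in\partial^P_\varepsilon F(\bar x,\bar y)$ and $(1+\|T\|)\|p-p'\|\le d/2$, then
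$$\operatorname{dist}\big(T,\partial^B_{\varepsilon'}F(x',y')\big)\le\frac{2(1+\|T\|)^2}{d}\,\|p-p'\|.$$

**Proof** Let $R'_T$ and $\sigma'$ correspond to $(x',y',\varepsilon')$. Then $R'_T=R_T-w$, where
$$w=(y'-\varepsilon')-(\bar y-\varepsilon)-T(x'-\bar x),\qquad\|w\|\le(1+\|T\|)\|p-p'\|\le d/2.$$
Since $0\notin\operatorname{int}R_T$, we have $-w\notin\operatorname{int}R'_T$. For $0<s<\sigma'(T)$, (11) therefore gives $ds\le\|w\|(1+\|T\|+s)$. Hence $s\le2(1+\|T\|)\|w\|/d$, and (8) gives the estimate. □

**Remark 3.2** The estimate cannot be made uniform in $T$. Let $X=\mathbb R$, let $Y=\mathbb R^2$ have the maximum norm, and let $C=\mathbb R^2_+$ have its usual base. Take $f(x)=(|x|,0)$ and $\varepsilon=(0,1)$. For $\eta>0$ and $m=1+1/\eta$, the operator $T=(0,m)$ lies in $\partial^B_\varepsilon f(0)$, with multiplier $(m,1)$. If $\|S-T\|<1$, both coordinates of $f(0)-f(-\eta)+\varepsilon-\eta S$ are negative, so $S\notin\partial^B_\varepsilon f(-\eta)$. Thus the Hausdorff distance between $\partial^B_\varepsilon f(0)$ and $\partial^B_\varepsilon f(-\eta)$ is at least $1$ for every $\eta>0$.

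For a scalar function, the $\varepsilon$-subdifferentials decrease to the exact subdifferential. Our second main result shows that the closed $\varepsilon$-strict subdifferentials decrease to the closure of the exact *Pareto* subdifferential.

**Theorem 3.4** Let $X,Y$ be Banach spaces, let $F$ be closed $C$-convex, and suppose $\partial^B_0F(\bar x,\bar y)\ne\emptyset$. For every $e\in C\setminus\{0\}$,
$$\bigcap_{t>0}\operatorname{cl}\partial^B_{te}F(\bar x,\bar y)=\operatorname{cl}\partial^P_0F(\bar x,\bar y)=\{T:0\notin\operatorname{int}R_T\},$$
where $R_T$ is formed with $\varepsilon=0$.

**Proof** Throughout the proof, $E_T$ and $R_T$ are formed with $\varepsilon=0$. Denote the last set in the statement by $\mathcal N$.

**Step 1** Since $\partial^B_0\ne\emptyset$, the map $F$ is $B$-minorized and $\bar y-te\notin F(\bar x)+C$ for $t>0$. By (9),
$$\operatorname{cl}\partial^B_{te}=\{T:-te\notin\operatorname{int}R_T\}.$$
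As $R_T+C=R_T$, the intersection of these sets is $\mathcal N$. Thus $\mathcal N$ is closed, and it contains $\partial^P_0$. It remains to approximate a given $T\in\mathcal N$ by elements of $\partial^P_0$.

Choose $t_n>0$ with $t_n\|e\|=4^{-n}$, and $T_n\in\partial^B_{t_ne}$ with $\|T_n-T\|\le4^{-n}$. Let $y_n^*\in C^*$ be a multiplier of $T_n$ of norm $1$, and put $x_n^*=y_n^*\circ(T_n-T)$. Then
$$\|x_n^*\|\le4^{-n},\qquad y_n^*(y)\ge x_n^*(h)-4^{-n},\quad\forall(h,y)\in E_T.\tag{12}$$
These inequalities persist when we pass to a subsequence and renumber it.

If $(y_n^*)$ has a nonzero weak$^*$ cluster point, that point is nonnegative on $R_T$. Lemma 3.1 with $x^*=0$ then gives $T\in\operatorname{cl}\partial^B_0\subset\operatorname{cl}\partial^P_0$. So we may assume that $y_n^*\to0$ weak$^*$.

**Step 2** Take $\varphi\in B^{st}$ and $\ell\in X^*$ satisfying (3). We make a standard almost biorthogonal selection. For each finite-dimensional subspace $L\subset Y^*$,
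$$\liminf_n\operatorname{dist}(y_n^*,L)\ge1/2.$$
Otherwise, by compactness, there are $z^*\in L$ and $\theta<1/2$ with $\|y_n^*-z^*\|\le\theta$ for infinitely many $n$. The triangle inequality gives $\|z^*\|\ge1-\theta$, while weak$^*$ lower semicontinuity gives $\|z^*\|\le\theta$, a contradiction.

The distance to $L$ is the norm of the restriction to the common kernel of $L$. Hence we can inductively pass to a subsequence and choose $v_n\in Y$ so that $\|v_n\|\le3$ and
$$\varphi(v_n)=0,\qquad y_n^*(v_n)=1,\qquad y_k^*(v_n)=0\ \text{ and }\ |y_n^*(v_k)|\le2^{-n}\quad(k<n).$$

**Step 3** Fix an integer $m\geq1$. Put $\xi_n=0$ for $n<m$, and $\xi_n=x_n^*+2^{-n}\ell$ for $n\ge m$. Define recursively
$$\zeta_n=\xi_n-\sum_{k<n}y_n^*(v_k)\zeta_k.$$
Since $\sum_{n\ge2}2^{-n}=1/2$, for each $j$ we have
$$\sum_{n\le j}\|\zeta_n\|\le\sum_n\|\xi_n\|+\frac12\sum_{n\le j}\|\zeta_n\|.$$
Thus $S=\sum_n\zeta_n\otimes v_n$ converges in norm, and
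$$\|S\|\le6\sum_{n\ge m}\big(4^{-n}+2^{-n}\|\ell\|\big),\qquad\varphi\circ S=0,\qquad y_n^*\circ S=\xi_n.\tag{13}$$

**Step 4** We show that $T+S\in\partial^P_0$. Suppose $(h,y)\in E_T$ and $y-Sh\in-C$. For $n\ge m$, (12) and (13) give
$$x_n^*(h)-4^{-n}\le y_n^*(y)\le y_n^*(Sh)=x_n^*(h)+2^{-n}\ell(h).$$
Hence $\ell(h)\ge-2^{-n}$ for all $n\ge m$, and so $\ell(h)\ge0$. By (3) and (13), $\varphi(y-Sh)=\varphi(y)\ge0$. Since $\varphi$ is positive on $C\setminus\{0\}$, this forces $y-Sh=0$.

By (13), $\|S\|\to0$ as $m\to\infty$. Therefore $T\in\operatorname{cl}\partial^P_0$. □

In Theorem 3.4 one cannot replace $\partial^P_0$ by $\partial^B_0$. Density at $\varepsilon=0$ may fail at most points, in the sense of Baire category.

**Example 3.2** Let $X=Y=\ell_2$ and $C=\ell_2^+$, with any base. Let $b=(2^{-n})_{n\ge1}$, and define the continuous $C$-convex map
$$f(x)=|x|+\|x\|^2b,$$
where $|x|$ is taken coordinatewise. Consider the points $\bar x$ such that $\bar x_n\ne0$ for all $n$ and $\inf_n2^n|\bar x_n|=0$. They form a countable intersection of dense open sets. At such a point, put $Th=2\langle\bar x,h\rangle b$. Then
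$$f(x)-f(\bar x)-T(x-\bar x)=|x|-|\bar x|+\|x-\bar x\|^2b.$$
If this vector lies in $-C$, then $\|x-\bar x\|^2\le2^n|\bar x_n|$ for all $n$, so $x=\bar x$. Thus $T\in\partial^P_0f(\bar x)$.

Now let $T+S\in\partial^B_0f(\bar x)$, with multiplier $a\in\ell_2\setminus\{0\}$. The function $\langle a,f(x)-Tx-Sx\rangle$ is minimal at $\bar x$. Its partial derivatives give $(S^*a)_n=a_n\operatorname{sign}\bar x_n$. Hence $\|S^*a\|=\|a\|$, and
$$\operatorname{dist}(T,\partial^B_0f(\bar x))\ge1.$$

We finish the section by identifying the cones for which such a failure is impossible.

**Theorem 3.5** Let $Y$ be a Banach space. Consider the following conditions.

(I) For every Banach space $X$ and every closed $C$-convex $F:X\to2^Y$, the set $\partial^B_0F(\bar x,\bar y)$, whenever it is nonempty, is dense in $\partial^P_0F(\bar x,\bar y)$.

(II) Every unbounded weak$^*$ closed convex set $W$ with $0\in W\subset C^*$ contains a half-line issuing from $0$.

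(III) Every weak$^*$ null sequence in $C^*$ is norm null.

(IV) $\operatorname{int}C\ne\emptyset$.

Then (IV)$\Rightarrow$(III)$\Rightarrow$(II)$\Leftrightarrow$(I). If $Y$ is separable, (I)–(III) are equivalent. If in addition $C-C=Y$, all four are equivalent, and it suffices to test (I) on single-valued Lipschitz maps.

**Proof** (IV)$\Rightarrow$(III). If $c+rU_Y\subset C$ with $r>0$, then $r\|y^*\|\le y^*(c)$ for $y^*\in C^*$.

(III)$\Rightarrow$(II). Take $w_n\in W$ with $\|w_n\|\to\infty$. By (III), the sequence $w_n/\|w_n\|$ has a nonzero weak$^*$ cluster point $y^*$. By convexity and closedness, $ty^*\in W$ for all $t\ge0$.

(II)$\Rightarrow$(I). Suppose $\partial^B_0\ne\emptyset$, let $T\in\partial^P_0$, and put
$$W=\{y^*:y^*\ge-1\text{ on }E_T(U_X)\}.$$
This set is weak$^*$ closed and convex, and $0\in W\subset C^*$. By (12), it contains every $4^ny_n^*/2$, so it is unbounded. By (II), some $y^*\ne0$ is nonnegative on $E_T(U_X)$. Since $E_T$ is convex and contains $(0,0)$, this functional is nonnegative on $R_T$. Lemma 3.1 gives $T\in\operatorname{cl}\partial^B_0$.

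For the remaining implications we use Theorem 3.4. It shows that (I) fails as soon as some map satisfies
$$\partial^B_0\ne\emptyset,\qquad0\notin\operatorname{cl}\partial^B_0,\qquad0\notin\operatorname{int}R_0.\tag{14}$$
Let $K\subset Y$ be a closed convex set containing $0$ on which no nonzero functional is nonnegative. Take $X=Y$, and put $F(x)=\{x\}$ on $K$ and $F(x)=\emptyset$ elsewhere. This map is closed $C$-convex, and the identity belongs to $\partial^B_0F(0,0)$. If $S\in\partial^B_0F(0,0)$ has multiplier $y^*$, then $y^*-y^*\circ S$ is nonnegative on $K$. It therefore vanishes, and $\|S\|\ge1$. So (14) holds provided that $0\notin\operatorname{int}(K+C)$.

(I)$\Rightarrow$(II). If $W$ violates (II), take $K=\{y:w(y)\ge-1,\ \forall w\in W\}$. By the bipolar theorem, a nonzero functional nonnegative on $K$ would generate a half-line in $W$. Also $K+C=K$, and $0\notin\operatorname{int}K$ because $W$ is unbounded. Hence (I) fails.

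(I)$\Rightarrow$(III), for separable $Y$. Take for $K$ a compact absolutely convex set with dense linear span. If (III) fails, there is a weak$^*$ null sequence of unit functionals $\psi_n\in C^*$. It tends to $0$ uniformly on $K$, so $\inf\psi_n(K+C)\to0$. Thus $0\notin\operatorname{int}(K+C)$, and (I) fails.

(I)$\Rightarrow$(IV), for separable $Y=C-C$. Let $(c_n)$ be dense in $C\cap U_Y$. By Baire's theorem, the closure of $(C\cap U_Y)-(C\cap U_Y)$ is a neighborhood of $0$. So there is $\kappa>0$ with $\sup_n|y^*(c_n)|\ge\kappa\|y^*\|$ for all $y^*$. Define the Lipschitz $C$-convex map
$$g:\ell_1\to Y,\qquad g(x)=\sum_n\max\{x_n,-2^{-n}\}\,c_n.$$
The operator $x\mapsto\sum x_nc_n$ belongs to $\partial^B_0g(0)$. If $S\in\partial^B_0g(0)$ has multiplier $y^*$, differentiation along the unit vectors $u_n$ gives $y^*(Su_n)=y^*(c_n)$. Hence $\|S\|\ge\kappa$. Finally, $R_0\subset C-\sum2^{-n}c_n$. If $\operatorname{int}C=\emptyset$, then (14) holds, and (I) fails for $g$. □

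Condition (III) is the familiar sequential normal compactness of $C$ at the origin. We do not decide whether (II) implies (III) in nonseparable spaces.

## 4 Optimality Condition

Let $X,Y,Z$ be Banach spaces and $D\subset Z$ a convex cone containing $0$. Let $F:X\to2^Y$ be closed $C$-convex and $B$-minorized, and let $G:X\to2^Z$ be closed $D$-convex. Neither cone is assumed to have interior points. Consider the problem
$$\text{(P)}\qquad C\text{-}\min F(x)\quad\text{s.t.}\quad x\in A=\{x\in X:G(x)\cap(-D)\ne\emptyset\}.$$

**Definition 4.1** Let $\bar x\in A$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is an *$\varepsilon$-Pareto solution* of (P) if $(F(A)-\bar y+\varepsilon)\cap(-C)\subset\{0\}$.

**Definition 4.2** Problem (P) satisfies *Robinson's constraint qualification* if
$$0\in\operatorname{int}\big(G(\operatorname{dom}F)+D\big),$$
where $\operatorname{dom}F=\{x:F(x)\neq\emptyset\}$.

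**Theorem 4.1** Suppose (P) satisfies Robinson's constraint qualification. Let $\bar x\in A$, $\bar y\in F(\bar x)$ and $\bar y-\varepsilon\notin F(\bar x)+C$. The following conditions are equivalent, and both hold if $(\bar x,\bar y)$ is an $\varepsilon$-Pareto solution.

(I) $\bar y-\varepsilon\notin\operatorname{int}(F(A)+C)$.

(II) For every $\delta>0$, there are $y^*\in B^{st}$ with $\|y^*\|=1$ and $z^*\in D^*$ such that
$$y^*(y-\bar y+\varepsilon)+z^*(z)\ge-\delta\|x-\bar x\|,\quad\forall x\in X,\ y\in F(x),\ z\in G(x).\tag{15}$$

**Proof** An $\varepsilon$-Pareto solution satisfies (I) because $C\ne\{0\}$. The set $A=\{x:(x,0)\in\operatorname{epi}G\}$ is closed and convex. So the restriction $F_A$ of $F$ to $A$, with empty values elsewhere, satisfies the hypotheses of Theorem 3.2. By (9), condition (I) says that $0\in\operatorname{cl}\partial^B_\varepsilon F_A(\bar x,\bar y)$.

Assume (I). Take $T\in\partial^B_\varepsilon F_A(\bar x,\bar y)$ with $\|T\|\le\delta$, and a multiplier $y^*$ of norm $1$. The continuous convex function
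$$\Phi(x,y)=y^*(y-\bar y+\varepsilon)+\delta\|x-\bar x\|$$
is nonnegative on $\operatorname{epi}F_A$. Define the convex function
$$m(z)=\inf\{\Phi(x,y):(x,y)\in\operatorname{epi}F,\ (x,z)\in\operatorname{epi}G\}.$$
Then $0\le m(0)<\infty$. The admissible triples $((x,y),z)$ form a closed convex set whose projection to $Z$ is $G(\operatorname{dom}F)+D$. By Lemma 2.2, $m$ is bounded above near $0$. It therefore has a subgradient $-z^*$ at $0$, and
$$\Phi(x,y)+z^*(z)\ge0$$
for all admissible triples. This gives (15). The triple $((\bar x,\bar y),z)$ is admissible for every $z\in D$, so $z^*$ is bounded below on $D$. Hence $z^*\in D^*$.

Assume (II). For $x\in A$, choose $z\in G(x)\cap(-D)$ in (15). Applying (10) to $F_A$ gives $\sigma(0)\le\delta$. Since $\delta$ is arbitrary, (8) and (9) give (I). □

**Remark 4.1** The error term in (15) vanishes at $\bar x$, and neither the point nor $\varepsilon$ is changed. In particular,
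$$-y^*(\varepsilon)\le z^*(\bar z)\le0,\quad\forall\bar z\in G(\bar x)\cap(-D).$$
The theorem does not extend to $\varepsilon=0$, even without constraints. In Example 3.2, the point $\bar x$ is a Pareto minimizer of $f-T$, and the computation of partial derivatives given there shows that (15) is impossible for $\delta<1$.
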